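# Limits of Strict Feasibility Conditions for Smooth Semimonotone and $P_0$ Complementarity Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhao and Li proved that a $P_*$-complementarity problem is strictly feasible if and only if its solution set is nonempty and bounded. We determine how far this result extends to continuously differentiable maps under conditions on their linearizations at infinity. We construct a smooth, strictly semimonotone map on $R^3$ whose Jacobian converges to a skew-symmetric matrix and whose complementarity problem is strictly feasible but unsolvable. More generally, for semimonotone maps with bounded Jacobian, we find the largest class of limit Jacobians, closed under adding a zero row and column, for which strict feasibility implies a nonempty bounded solution set. For $P_0$-functions, the equivalence holds whenever all limits of the tangent spaces at infinity have the $Q_0$-property, and no $P_0$-matrix outside $Q_0$ can be admitted.

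**Key Words.** Complementarity problems, strict feasibility, semimonotone maps, $P_0$-maps, $Q_0$-matrices.

## 1. Introduction

Inequalities between vectors are componentwise, $[x]_+$ is the positive part of $x$, and $e=(1,\ldots,1)^T$. We write $e_j$ for the $j$th unit vector, $\|\cdot\|$ for the Euclidean norm, and $f'(x)$ for the Jacobian of $f:R^n\to R^n$. The complementarity problem is

$$\text{(CP)}\qquad x\ge0,\qquad f(x)\ge0,\qquad x^Tf(x)=0,$$

and SOL$(f)$ is its solution set. The CP is strictly feasible if $u>0$ and $f(u)>0$ for some $u$. For continuous $f$, it is enough to have $u\ge0$ and $f(u)>0$.

Zhao and Li (Ref. 1) studied strict feasibility for semimonotone maps and for $P_*$-maps. They asked which functions, beyond the monotone ones, make strict feasibility equivalent to the nonemptiness and boundedness of SOL$(f)$, and they proved that continuous $P_*$-maps do. The monotone case goes back to Karamardian and McLinden (Refs. 2–3). For continuous $P_0$-functions, a nonempty bounded solution set implies strict feasibility (Ref. 4), so only the converse is at issue.

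Related results are known for $P_*$-maps on Cartesian products (Ref. 5), quasi-$P_*$ and $P(\tau,\alpha,\beta)$-maps (Ref. 6), and stably pseudomonotone maps (Ref. 7). These assume inequalities between pairs of points. Other existence theorems use a homogeneous leading part of $f$ (Ref. 8) or bounds on the principal minors of its Jacobian (Ref. 9). In the linear case, the equivalence holds for copositive-plus matrices (Ref. 10), and Aganagić and Cottle (Ref. 11) characterized the $P_0$-matrices for which feasibility implies solvability. To our knowledge, it has not been determined which linearizations pass the equivalence on to a nonlinear problem.

We study this question for continuously differentiable maps. The answer is different for the two families in Ref. 1.

(i) For semimonotone maps, good behavior of all linearizations is not enough. There is a strictly feasible, unsolvable CP in $R^3$ whose Jacobians are all strictly semimonotone and converge to a skew-symmetric matrix. We construct such a counterexample, with one additional variable, from every semimonotone matrix that violates a sign condition (W). Conversely, if a semimonotone map has a bounded Jacobian and its limit Jacobians satisfy (W), then strict feasibility implies that SOL$(f)$ is nonempty and bounded.

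(ii) For $P_0$-functions, the equivalence holds as soon as every limit of the tangent spaces at infinity has the $Q_0$-property. The Jacobian need not be bounded. This covers all continuously differentiable $P_*$-maps, and also maps that satisfy no $P(\tau,\alpha,\beta)$-inequality. No further $P_0$-matrix can be admitted as a limit.

Section 2 contains the definitions and a continuation lemma. Section 3 treats semimonotone maps and gives the counterexamples. Section 4 treats $P_0$-functions, and Section 5 contains final remarks.

## 2. Definitions and General Continuation Lemma

**Definition 2.1.** See Ref. 1.

(a) A map $f$ is semimonotone [strictly semimonotone] if, whenever $x\ge y$ and $x\ne y$, some index $i$ satisfies $x_i>y_i$ and $f_i(x)\ge[>]f_i(y)$.

(b) It is a $P_0$-function if, whenever $x\ne y$, some $i$ satisfies $x_i\ne y_i$ and $(x_i-y_i)[f_i(x)-f_i(y)]\ge0$.

(c) It is a $P_*$-map if there is $\tau\ge0$ such that, for all $x,y$,

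$$(1+\tau)\max_i(x_i-y_i)[f_i(x)-f_i(y)]+\min_i(x_i-y_i)[f_i(x)-f_i(y)]\ge0.\tag{1}$$

The same terms apply to a matrix $M$ through the map $x\mapsto Mx$. We call $M$ a $Q_0$-matrix if the CP for $Mx+q$ is solvable whenever it is feasible. For any $M$, the set of $q$ for which this problem is solvable is a finite union of polyhedral cones, and hence is closed. Standard facts about matrix classes can be found in Ref. 12.

For a continuously differentiable map $f$, let

$$T(x)=\{(v,f'(x)v):v\in R^n\}$$

be the tangent space of its graph. The $n$-dimensional subspaces of $R^n\times R^n$ form a compact metric space, the Grassmannian.

**Definition 2.2.** A sequence $\{x^k\}$ is escaping if

$$\|x^k\|\to\infty,\qquad \|[-x^k]_+\|/\|x^k\|\to0.$$

A limit space of $f$ is a limit of $T(x^k)$ along an escaping sequence. A limit Jacobian of $f$ is a limit of $f'(x^k)$ along such a sequence.

If $f'$ is bounded, the limit spaces are exactly the graphs of the limit Jacobians. Limits of first-order objects at infinity are also used in optimization; see for example Ref. 13.

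**Lemma 2.1.** The set of limit spaces of $f$ is compact. If $U$ is an open set containing it and $C>0$, then $T(x)\in U$ whenever $\|[-x]_+\|\le C$ and $\|x\|$ is sufficiently large.

**Proof.** Let $L_k\to L$, where each $L_k$ is a limit space. Choose $x^k$ with $\|x^k\|\ge k$, $\|[-x^k]_+\|\le\|x^k\|/k$, and $T(x^k)$ within $1/k$ of $L_k$. This shows that $L$ is a limit space. If the second assertion failed, there would be an escaping sequence with $T(x^k)\notin U$. A subsequence would give a limit space outside $U$. □

We call $x$ a truncated solution if there is $\rho>0$ such that $0\le x\le\rho e$ and

$$f_i(x)\le0\ \text{ if }x_i>0,\qquad f_i(x)\ge0\ \text{ if }x_i<\rho.\tag{2}$$

**Lemma 2.2.** If $f$ is continuous and its truncated solutions form a bounded set, then SOL$(f)$ is nonempty and bounded.

**Proof.** Every solution is a truncated solution. For each $\rho$, Brouwer's theorem, applied to the projection of $x-f(x)$ onto $[0,\rho]^n$, gives a point satisfying (2). For large $\rho$, this point satisfies $x<\rho e$ and therefore solves the CP. □

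The next lemma will move a distant truncated solution by a bounded amount, to a position where it can be compared with a strictly feasible point. It is an inequality version of the classical path-lifting argument; see Ref. 14, Section 5.3.

**Lemma 2.3.** Let $s,g:R^n\to R^n$ be continuously differentiable, with $s'(x)$ nonsingular for all $x$. Let $\epsilon,C>0$ and $x^0\in R^n$, and assume the following:

(a) For each $i$, either $s_i(x^0)=-1$, or $s_i(x^0)>-1$ and $g_i(x^0)\le-2\epsilon$.

(b) For each $x$ with $\|x-x^0\|\le C$ and each index set $J$, there is $v$ with $\|v\|<C$ such that

$$(s'(x)v)_j=1\quad(j\in J),\qquad (g'(x)v)_i<\epsilon\quad(i\notin J).$$

Then, there is $\bar x$ with $\|\bar x-x^0\|\le C$ such that, for each $i$, either $s_i(\bar x)=0$, or $s_i(\bar x)>0$ and $g_i(\bar x)<0$.

**Proof.** Let $Z$ consist of the pairs $(x,t)$ such that $0\le t\le1$, $\|x-x^0\|\le Ct$, and, for each $i$,

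$$s_i(x)=t-1\qquad\text{or}\qquad\big[\,s_i(x)\ge t-1\ \text{ and }\ g_i(x)\le(t-2)\epsilon\,\big].$$

The set $Z$ is compact and contains $(x^0,0)$. Choose $(\bar x,t)\in Z$ with $t$ maximal. It suffices to show that $t=1$.

Suppose that $t<1$. Put $J=\{j:s_j(\bar x)=t-1\}$ and take $v$ from (b). The inverse function theorem gives a curve $x(h)$ with

$$x(0)=\bar x,\qquad x'(0)=v,\qquad s(x(h))=s(\bar x)+hs'(\bar x)v.$$

Let $h>0$ be small. For $j\in J$, we have $s_j(x(h))=t+h-1$. For $i\notin J$, we have $s_i(x(h))>t+h-1$ and $g_i(x(h))\le(t+h-2)\epsilon$. Also, $\|x(h)-\bar x\|\le Ch$. Thus $(x(h),t+h)\in Z$, contrary to maximality. □

## 3. Conditions and Counterexamples for Semimonotone Maps

The following condition on a matrix $M$ governs the semimonotone case:

$$\text{(W)}\qquad \lambda\ge0\ \text{ and }\ \lambda_i(M^T\lambda)_i=0\text{ for all }i\quad\Longrightarrow\quad M^T\lambda\le0.$$

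A strictly semimonotone matrix satisfies (W), because its transpose is strictly semimonotone (Ref. 12, Section 3.9), which forces $\lambda=0$. So does a cocoercive matrix, that is, one with $v^TMv\ge c\|Mv\|^2$ for some $c>0$ and all $v$. Indeed, $\lambda^TM\lambda=0$ then gives $M\lambda=0$ and $(M+M^T)\lambda=0$. On the other hand, every nonzero skew-symmetric matrix violates (W), as is seen by taking a suitable unit vector for $\lambda$.

**Theorem 3.1.** Let $f$ be a continuously differentiable semimonotone map with bounded Jacobian, and suppose that every limit Jacobian satisfies (W). If the CP is strictly feasible, then SOL$(f)$ is nonempty and bounded.

**Proof.** Let $u$ be strictly feasible, and put $2\epsilon=\min_if_i(u)$. Let $M$ be a limit Jacobian, $J$ an index set, and $N$ its complement. We claim that there is $v$ with

$$v_J=u_J,\qquad (Mv)_N\le0.\tag{3}$$

Otherwise, the Farkas lemma gives $\lambda_N\ge0$ with

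$$M_{NN}^T\lambda_N=0,\qquad \lambda_N^TM_{NJ}u_J>0.$$

Setting $\lambda_J=0$, we contradict (W).

The vector in (3) satisfies $(\tilde Mv)_i<\epsilon$, $i\in N$, for all $\tilde M$ near $M$. Finitely many such neighborhoods cover the limit Jacobians. By Lemma 2.1, there is therefore a constant $C$ such that condition (b) of Lemma 2.3 holds for

$$s_i(x)=x_i/u_i-1,\qquad g(x)=f(x)-f(u),$$

and every $x^0\ge0$ of sufficiently large norm. By (2), condition (a) holds for every truncated solution $x^0$.

If the truncated solutions were unbounded, Lemma 2.3 would give $\bar x\ge u$, with $\bar x\ne u$, such that $f_i(\bar x)<f_i(u)$ whenever $\bar x_i>u_i$. This contradicts semimonotonicity. The result follows from Lemma 2.2. □

We now show that every violation of (W) produces a counterexample.

**Theorem 3.2.** Let $M$ be an $n\times n$ semimonotone matrix that violates (W), and let $\eta>0$. There is a $C^\infty$ map $F:R^{n+1}\to R^{n+1}$ with the following properties:

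(a) $F$ is strictly semimonotone, and so is the matrix $F'(X)$ for every $X$.

(b) $\|F'(X)-\operatorname{diag}(0,M)\|\le\eta$ for all $X$, and $F'(X)\to\operatorname{diag}(0,M)$ as $\|X\|\to\infty$.

(c) The CP for $F$ is strictly feasible and has no solution.

**Proof.** Choose $\lambda\ge0$ and an index $j$ such that

$$e^T\lambda=1,\qquad\lambda_i(M^T\lambda)_i=0\ \text{ for all }i,\qquad b=(M^T\lambda)_j>0.$$

Let $S=\{i:\lambda_i>0\}$, and put

$$C=2+\max_{i,l}|M_{il}|,\qquad\delta=1/[2(n+1)].$$

Fix a nondecreasing $C^\infty$ function $\Phi$ with $\Phi(0)=0$, $\Phi(t)=-1$ for $t\le-1$, and $\Phi(t)=1$ for $t\ge1$. For $X=(x_0,x)\in R\times R^n$ and a constant $K\ge1$, define

$$r=(K+\|X\|^2)^{1/2},\qquad \psi=(x_0+e^Tx)\,r^{-\delta},\qquad h=(Ce^Tx-\psi)\,r^{-1/4},$$

$$\varphi=b\,\Phi(h),\qquad\theta=(b/4)(\tanh\psi-1).$$

Note that $-b/2<\theta<0$. The map $F$ is given by

$$\begin{aligned}
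F_0(X)&=-\varphi+\theta,\\
F_i(X)&=(Mx)_i-M_{ij}+b+\varphi+\theta,&& i\in S,\\
F_i(X)&=(Mx)_i+\psi+1,&& i\in\{1,\ldots,n\}\setminus S.
\end{aligned}$$

We first estimate the derivatives. For $0\le i\le n$,

$$\partial_i\psi=r^{-\delta}\,[1-\delta(x_0+e^Tx)x_i/r^2].$$

Since $|(x_0+e^Tx)x_i|\le(n+1)^{1/2}r^2$, we obtain

$$r^{-\delta}/2\le\partial_i\psi\le3r^{-\delta}/2.\tag{4}$$

In particular, $0<\partial_i\theta\le br^{-\delta}$. Next,

$$r^{1/4}\partial_ih=\partial_i(Ce^Tx-\psi)-h\,\partial_i(r^{1/4}),\qquad|\partial_i(r^{1/4})|\le r^{-3/4}/4\le r^{-\delta}/4.$$

Where $|h|\le1$, these relations and (4) give

$$-2\le r^{1/4}\partial_0h\le-r^{-\delta}/4,\qquad 1/4\le r^{1/4}\partial_ih\le C+2\quad(i\ge1).$$

Where $|h|>1$, the gradient of $\varphi$ vanishes. Hence, everywhere,

$$\partial_0\varphi\le0,\qquad\partial_i\varphi\ge0\quad(i\ge1),\qquad\|\nabla\varphi\|=O(r^{-1/4}).\tag{5}$$

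It follows that $\|F'(X)-\operatorname{diag}(0,M)\|=O(r^{-\delta})$, with a constant independent of $K$. Since $r^2\ge K$, property (b) holds for large $K$.

To prove (a), let $X\ge Y$ with $X\ne Y$, and write $\Delta$ for the increment from $Y$ to $X$. By (4), we have $\Delta\psi>0$ and $\Delta\theta>0$. There are two cases.

*Case 1.* $\Delta x_0>0$ and $\Delta\varphi\le0$. Then, $\Delta F_0>0$.

*Case 2.* $\Delta x_0=0$ or $\Delta\varphi>0$. By (5), we have $\Delta x\ne0$ and $\Delta\varphi\ge0$. Since $M$ is semimonotone, some $i\ge1$ satisfies $\Delta x_i>0$ and $(M\Delta x)_i\ge0$. For this index, $\Delta F_i>0$.

Thus, $F$ is strictly semimonotone. The same argument applies to $F'(X)$ if $\Delta$ denotes the derivative in a nonzero nonnegative direction.

It remains to prove (c). If $X\ge0$ and $\varphi(X)<0$, then $h<0$, and so $\psi>Ce^Tx\ge|(Mx)_i|$ for all $i\ge1$. Therefore,

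$$X\ge0,\ \ \varphi(X)<0\quad\Longrightarrow\quad F_i(X)>0\ \text{ for all }i\in\{1,\ldots,n\}\setminus S.\tag{6}$$

We have $h(0,e_j)>0$, while $h(x_0,e_j)\to-\infty$ as $x_0\to\infty$. Hence $\varphi=-b/2$ at some point $X=(x_0,e_j)\ge0$. At this point, $F_0$ and all $F_i$, $i\in S$, equal $b/2+\theta>0$. The other components are positive by (6). Thus, the CP is strictly feasible.

Finally, suppose that $X$ solves the CP. From $F_0(X)\ge0$, we get $\varphi\le\theta<0$. By (6) and complementarity, $x_i=0$ for all $i\in\{1,\ldots,n\}\setminus S$. Since $M^T\lambda$ vanishes on $S$, it follows that $\lambda^TMx=0$. Consequently,

$$\sum_{i\in S}\lambda_iF_i(X)=0-b+b+\varphi+\theta<0,$$

which contradicts $F(X)\ge0$. □

Taking a nonzero $2\times2$ skew-symmetric matrix for $M$, we obtain the following result.

**Corollary 3.1.** There is a strictly feasible, unsolvable CP in $R^3$, given by a strictly semimonotone $C^\infty$ map, whose Jacobians are all strictly semimonotone and converge at infinity to a skew-symmetric matrix.

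Let $A$ belong to the closure of the set of these Jacobians. Then, $A$ is strictly semimonotone or skew-symmetric. In the first case, the CP for $Ax+q$ is strictly feasible and has a nonempty bounded solution set for every $q$ (Ref. 1, Corollary 3.2, and Ref. 12, Section 3.9). In the second case, Theorem 4.2 of Ref. 1 applies. Thus, every linearized problem satisfies the equivalence, and the nonlinear problem does not. In particular, the equivalence does not extend to all maps whose Jacobians lie in a compact set of matrices that are each strictly semimonotone or $P_*$.

Call a class $\mathcal M$ of semimonotone matrices, of arbitrary orders, *admissible* if strict feasibility implies a nonempty bounded solution set for every continuously differentiable semimonotone map with bounded Jacobian whose limit Jacobians lie in $\mathcal M$. Theorems 3.1 and 3.2 give the following characterization.

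**Theorem 3.3.** Let $\mathcal M$ be a class of semimonotone matrices that is closed under $M\mapsto\operatorname{diag}(0,M)$. Then, $\mathcal M$ is admissible if and only if all its members satisfy (W).

Both semimonotonicity and (W) are preserved by this operation. Hence, the semimonotone matrices satisfying (W) form the largest admissible class with this closure property. Without the closure property, there is no largest admissible class, as the next example shows.

**Example 3.1.** Let

$$M(a,b)=\begin{bmatrix}0&1&1\\a&1&0\\b&0&1\end{bmatrix},$$

$$\mathcal M_1=\{M(-1,b):-1\le b\le3\},\qquad\mathcal M_2=\{M(a,-1):-1\le a\le3\}.$$

All these matrices are copositive, and hence semimonotone.

The class $\mathcal M_1$ is admissible. Suppose that $f'$ is bounded, that the limit Jacobians lie in $\mathcal M_1$, and that $\{x^k\}$ is an unbounded sequence of truncated solutions. Write

$$f(x^k)=f(0)+\Big[\int_0^1f'(tx^k)\,dt\Big]x^k.$$

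Since $\mathcal M_1$ is compact and convex, Lemma 2.1 gives a subsequence along which the integral tends to some $M\in\mathcal M_1$ and $x^k/\|x^k\|\to d\ge0$. By (2), we have $(Md)_i\le0$ if $d_i>0$, and $(Md)_i\ge0$ if $d_i=0$. If $d_1>0$, the first row gives $d_2=d_3=0$, and then $(Md)_2=-d_1<0$. If $d_1=0$, then $(Md)_i=d_i>0$ for some $i$. Both cases are impossible, so Lemma 2.2 applies. By symmetry, $\mathcal M_2$ is admissible too.

The union is not admissible. Define $g_2,g_3$ by

$$g_2'(t)=-1+4[\sin t]_+,\qquad g_3'(t)=-1+4[-\sin t]_+,\qquad g_2(0)=g_3(0)=7.$$

Each has slope at least $-1$ and gains $8-2\pi>0$ over a period, so both are positive for $t\ge0$. Let

$$f(x)=\big(x_2+x_3-1,\ \ x_2+g_2(x_1),\ \ x_3+g_3(x_1)\big)^T.$$

Its Jacobians lie in $\mathcal M_1\cup\mathcal M_2$. Their copositivity gives $(x-y)^T[f(x)-f(y)]\ge0$ for $x\ge y$, so $f$ is semimonotone. The point $e$ is strictly feasible. However, a solution would have $x_2=x_3=0$, and then $f_1(x)=-1$.

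## 4. Equivalent Conditions of Strict Feasibility for $P_0$-Functions

For $P_0$-functions, the obstructions of Section 3 disappear. To allow unbounded Jacobians, we state the $Q_0$-property for subspaces. A point $z=(\xi,\zeta)\in R^n\times R^n$ is *complementary at $c=(p,q)$ in the index $i$* if

$$\min\{\xi_i-p_i,\ \zeta_i-q_i\}=0.$$

When no index is mentioned, this is required for all $i$.

**Definition 4.1.** An $n$-dimensional subspace $L$ of $R^n\times R^n$ is a $Q_0$-space if, whenever some point of $L$ satisfies $z\ge c$, some point of $L$ is complementary at $c$.

The substitution $x=\xi-p$ shows that the graph of $M$ is a $Q_0$-space if and only if $M$ is a $Q_0$-matrix. The property is preserved by *exchanges*, that is, by swapping $\xi_i$ and $\zeta_i$ for some of the indices.

We need three lemmas. The first two derive, from the $Q_0$-property, the directions required by Lemma 2.3. They use the standard devices of generic right-hand sides and the perturbation $M+\delta I$ (Ref. 12).

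**Lemma 4.1.** Let $L$ be the graph of a matrix $M\in P_0\cap Q_0$, and fix an index $k$. Let $z=(\xi,\zeta)\in L$, and suppose that

$$p_i\le\xi_i,\quad q_i\le\zeta_i\quad(i\ne k),\qquad t\le\xi_k+\zeta_k.$$

Then, some $\bar z\in L$ is complementary at $d=(p_i,q_i)_{i\ne k}$ in all indices $i\ne k$ and satisfies $\bar\xi_k+\bar\zeta_k=t$.

**Proof.** Let $E$ be the set of all pairs $(d,t)$ for which such a point $\bar z$ exists. It is a finite union of polyhedral cones, and hence is closed.

Call $c=(p,q)$ generic if $Mp-q$ lies in no proper subspace spanned by columns of $(I,-M)$. Almost every $c$ is generic. If $z'\in L$ is complementary at a generic $c$, then

$$(\zeta'-q)-M(\xi'-p)=Mp-q$$

expresses $Mp-q$, with positive coefficients, in a nonsingular complementary basis. This has two consequences:

(A) $\|z'\|\le\gamma\|c\|$, where $\gamma$ depends only on $M$.

(B) For small $\delta>0$, the same basis gives a point of the graph of $M+\delta I$ that is complementary at $c$. This point tends to $z'$ as $\delta\to0$.

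Since $E$ is closed, we may lower $d$ slightly. By Fubini's theorem, we may thus assume that $c=(d,p_k,q_k)$ is generic for almost every $(p_k,q_k)$. Let $\Gamma$ be the closure of the set of points of $L$ that are complementary at such a generic $c$. Every point of $\Gamma$ is complementary at $d$ in the indices $i\ne k$.

We claim that

$$(\xi'_k-\xi''_k)(\zeta'_k-\zeta''_k)\ge0,\qquad\text{for all }z',z''\in\Gamma.\tag{7}$$

For two perturbed points given by (B), the corresponding products with $i\ne k$ are nonpositive. Since $M+\delta I$ is a $P$-matrix, the $k$th product is nonnegative. Passing to the limit gives (7).

Next, suppose that some point of $L$ dominates $(d,p_k,q_k)$. Then, $\Gamma$ contains a point complementary at $(d,p_k,q_k)$. To see this, approximate $(p_k,q_k)$ from below by generic choices, apply the $Q_0$-property, and use (A) to pass to a limit.

Taking $(p_k,q_k)=(\xi_k,\zeta_k)$, we obtain $z^0\in\Gamma$ with $\xi^0_k+\zeta^0_k\ge t$. Fix $h>0$. Given $z^l\in\Gamma$, take

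$$(p_k,q_k)=(\xi^l_k-h,\ \zeta^l_k-h)$$

to obtain $z^{l+1}\in\Gamma$. One of the two $k$th coordinates decreases by exactly $h$. The other decreases by at most $h$, and by (7) it does not increase. Thus, their sum decreases by an amount in $[h,2h]$ at each step, and at some step it is within $2h$ of $t$. Since $h$ is arbitrary and $E$ is closed, $(d,t)\in E$. □

**Lemma 4.2.** Let $L$ be the graph of a matrix $M\in P_0\cap Q_0$. For every index set $J$ and every $\sigma\ge0$, there is $(\xi,\zeta)\in L$ with

$$\xi_j+\zeta_j=\sigma_j\quad(j\in J),\qquad\xi_i\le0,\quad\zeta_i\le0\quad(i\notin J).\tag{8}$$

**Proof.** We show, by induction on $n$, that for each $k\in J$ there is $z^k=(\xi,\zeta)\in L$ with

$$\xi_k+\zeta_k=-1,\qquad\xi_j+\zeta_j=0\quad(j\in J\setminus\{k\}),\qquad\xi_i,\zeta_i\ge0\quad(i\notin J).$$

The point $-\sum_{k\in J}\sigma_kz^k$ then satisfies (8).

If $J=\{k\}$, apply Lemma 4.1 with $z=0$, $d=0$, and $t=-1$. Otherwise, choose $j\in J\setminus\{k\}$, and let $N$ consist of all indices except $j$. The points of $L$ with $\xi_j+\zeta_j=0$, with the $j$th pair deleted, form the graph of

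$$\bar M=M_{NN}-M_{Nj}M_{jN}/(1+M_{jj}).$$

For $S\subseteq N$ and $S'=S\cup\{j\}$, Schur's formula gives

$$\det\bar M_{SS}=(\det M_{SS}+\det M_{S'S'})/(1+M_{jj})\ge0.$$

Thus, $\bar M\in P_0$. Lemma 4.1, applied with the index $j$ and $t=0$, shows that $\bar M\in Q_0$. The induction hypothesis for $\bar M$ and $J\setminus\{j\}$ now gives $z^k$. □

**Lemma 4.3.** Let $f$ be a continuously differentiable $P_0$-function. If a limit space $L$ of $f$ is a $Q_0$-space, then an exchange turns $L$ into the graph of a matrix in $P_0\cap Q_0$.

**Proof.** Since $0\in L$, the space $L$ has a complementary point at every $c\le0$. For each such $c$, we therefore have $\pi(c)\in\pi(L)$ for one of the $2^n$ projections $\pi$ that retain one coordinate from each pair. The vectors $c\le0$ cannot be covered by finitely many proper subspaces, so $\pi(L)=R^n$ for some $\pi$. After an exchange, $L$ is thus the graph of a $Q_0$-matrix $M$.

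Let $T(x^k)\to L$. Each $f'(x^k)$ is a $P_0$-matrix (Ref. 15). The graphs $L_k$ of the $P$-matrices $f'(x^k)+I/k$ also converge to $L$. Every nonzero point of $L_k$ has $\xi_i\zeta_i>0$ for some $i$, and exchanges preserve this property. For large $k$, the exchanged space $L_k$ is therefore the graph of a $P$-matrix $M_k$, with $M_k\to M$. Hence, $M\in P_0$. □

We can now prove the main result of this section. The proof uses the coordinates $x+f(x)$, as in Minty's parametrization of monotone graphs (Ref. 16).

**Theorem 4.1.** Let $f$ be a continuously differentiable $P_0$-function whose limit spaces are all $Q_0$-spaces. Then, the CP is strictly feasible if and only if SOL$(f)$ is nonempty and bounded.

**Proof.** A nonempty bounded solution set implies strict feasibility for every continuous $P_0$-function (Ref. 4). Conversely, let $u$ be strictly feasible, and put

$$\sigma=u+f(u),\qquad2\epsilon=\min_i\min\{u_i,f_i(u)\}.$$

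Let $L$ be a limit space. Condition (8) and the map $(\xi,\zeta)\mapsto\xi+\zeta$ are invariant under exchanges. By Lemmas 4.2 and 4.3, this map is a bijection from $L$ onto $R^n$, and (8) is solvable in $L$ for each $J$. The map remains bijective on nearby subspaces, and its inverse depends continuously on the subspace.

By compactness, there are a neighborhood $U$ of the set of limit spaces and a constant $C$ with the following property. For every $J$, every space in $U$ contains a point $(\xi,\zeta)$ with

$$\|\xi\|<C,\qquad\xi_j+\zeta_j=\sigma_j\quad(j\in J),\qquad\xi_i,\zeta_i<\epsilon\quad(i\notin J).\tag{9}$$

Suppose that the truncated solutions are unbounded. By Lemma 2.1, we can choose one of them, $x^0$, such that

$$\|x^0\|_\infty>\|u\|_\infty+C,\qquad T(x)\in U\ \text{ whenever }\|x-x^0\|\le C.$$

Define

$$a=[-x^0-f(x^0)]_+,\qquad s_i(x)=[x_i+f_i(x)+a_i]/\sigma_i-1,$$

$$g_i(x)=\begin{cases}x_i-u_i,&\text{if }x_i^0=0,\\ f_i(x)-f_i(u),&\text{if }x_i^0>0.\end{cases}$$

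Since $f'(x)$ is a $P_0$-matrix, $s'(x)$ is nonsingular. We have $s(x^0)\ge-e$ and, by (2), $g(x^0)\le-2\epsilon e$. Condition (b) of Lemma 2.3 follows from (9), with $v=\xi$.

Let $\bar x$ be the point given by that lemma. Then, $\bar x\ne u$. Write

$$\alpha_i=\bar x_i-u_i,\qquad\beta_i=f_i(\bar x)-f_i(u),$$

so that $\sigma_is_i(\bar x)=\alpha_i+\beta_i+a_i$.

*Case 1.* $a_i=0$. Either $\alpha_i+\beta_i=0$, or $\alpha_i+\beta_i>0$ and one of the two terms is negative. Hence, $\alpha_i\beta_i<0$ unless $\alpha_i=0$.

*Case 2.* $a_i>0$. Then, $f_i(x^0)<0$, and (2) gives $x^0_i=\|x^0\|_\infty$. Thus, $\alpha_i>0$. If $s_i(\bar x)=0$, then $\beta_i=-\alpha_i-a_i<0$. Otherwise, $\beta_i=g_i(\bar x)<0$. Again, $\alpha_i\beta_i<0$.

We have shown that $\alpha_i\beta_i<0$ whenever $\bar x_i\ne u_i$. This contradicts the $P_0$-property. The truncated solutions are therefore bounded, and Lemma 2.2 completes the proof. □

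Theorem 4.1 covers every continuously differentiable $P_*$-map. Indeed, inequality (1) passes to the tangent spaces and then to each limit space $L$. On $L$, it shows that $\xi+\zeta=0$ implies $\xi=\zeta=0$. Writing $L=\{(Aw,Bw):w\in R^n\}$, we get $\det(A+B)\ne0$. Expanding this determinant by rows, we see that an exchange turns $L$ into the graph of a $P_*$-matrix. Such a matrix is in $Q_0$: if $q$ is feasible, then $q+\delta e$ is solvable for all $\delta>0$ by Theorem 4.2 of Ref. 1, and the set of solvable $q$ is closed.

For maps with bounded Jacobian, we obtain an exact answer to the question of Ref. 1.

**Corollary 4.1.** For any class $\mathcal M$ of $P_0$-matrices, the following conditions are equivalent:

(a) Strict feasibility is equivalent to a nonempty bounded solution set for every continuously differentiable $P_0$-function with bounded Jacobian whose limit Jacobians lie in $\mathcal M$.

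(b) $\mathcal M\subseteq Q_0$.

**Proof.** Theorem 4.1 gives (b) $\Rightarrow$ (a). If $M\in\mathcal M\setminus Q_0$, choose a feasible but unsolvable $q$. For small $\delta>0$, the CP for $Mx+q+\delta e$ is strictly feasible and still unsolvable. □

In particular, the limit Jacobians may be any mixture of row sufficient matrices and matrices in $P_0\cap R_0$, since both classes lie in $Q_0$ (Ref. 12). Corollary 3.1 shows that the $P_0$-property of $f$ in Theorem 4.1 cannot be replaced by strict semimonotonicity, even when there is only one limit space and it is monotone.

The last example shows that strict feasibility cannot be weakened to feasibility, and that the solution bound available for $P_*$-maps does not extend.

**Example 4.1.** Let $k$ be a positive $C^1$ function on $R$ with $k'<0$, $k(0)=1$, and $k(t),k'(t)\to0$ as $t\to\infty$. Let $w\ge0$ be a $C^1$ function supported in $[-1,1]$, with $w(0)=1$. Put

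$$f(x)=\big(-k(x_1)w(x_2),\ \ x_2+1\big)^T.$$

This is a $P_0$-function, because $f_2$ is a strictly increasing function of $x_2$ alone and $f_1$ is nondecreasing in $x_1$. Its Jacobian tends to $\operatorname{diag}(0,1)$ along every escaping sequence, so the hypotheses of Theorem 4.1 hold.

The point $u=(0,1)^T$ is feasible. There is no solution, since complementarity forces $x_2=0$, and then $f_1(x)<0$. For $0<\mu<1$, the CP for $f+\mu e$ is strictly feasible, and its only solution is

$$x(\mu)=(k^{-1}(\mu),\,0)^T.$$

By letting $k$ decay slowly, we can make $\|x(\mu)\|$ grow faster than any prescribed rate as $\mu\to0$. For a feasible $P_*$-problem, comparing a solution with a feasible point in (1) gives instead the bound $O(1/\mu)$.

Finally, take $k(t)=1/\log t$ for large $t$. At $x=(t,0)^T$ and $y=u$, the left side of (1) equals $1+\tau-t/\log t$. Thus, neither $f$ nor $f+\mu e$ is a $P(\tau,\alpha,\beta)$-map in the sense of Ref. 6, where this quantity must be at least $-\alpha\|x-y\|^\beta$ for some $\beta<1$.

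## 5. Final Remarks

For continuously differentiable $P_0$-functions with bounded Jacobian, the equivalence of Zhao and Li extends exactly to the class $Q_0$ of limit Jacobians. For semimonotone maps, no corresponding linear test is valid. Among classes of semimonotone matrices closed under adding a zero row and column, strict feasibility yields a nonempty bounded solution set exactly under condition (W), which excludes all nonzero skew-symmetric matrices.

Theorem 4.1 assumes differentiability, whereas Theorem 4.2 of Ref. 1 needs only continuity. We do not know whether Theorem 4.1 holds for locally Lipschitz $P_0$-functions when the limit spaces are formed at points of differentiability. Theorem 3.1 gives only the implication from strict feasibility to a nonempty bounded solution set; we make no claim about its converse.
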